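# Recurrence Is Almost Free: From Short Summaries of the Belief to Bayes-Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-optimal agent in meta reinforcement learning (meta RL) needs a summary of its history that retains what the history says about the task and can be updated one step at a time. Predictive objectives, contrastive ones included, measure the first property. The known general way to add the second multiplies the approximation error by the horizon $T$. We prove that when observations are repeated draws from task-dependent sources, the factor is only logarithmic in $T$.

Suppose there are $M$ tasks and that, at every length, some encoder of any architecture compresses the belief into $b$ bits with error $\epsilon$. Then a recurrent encoder with $\tilde O(b/\epsilon^2)$ bits per source is an exact information state for a nearby environment. The distance between the two environments is $O(\epsilon\log(M/\epsilon)\log T)$ per source, under every policy. This gives near Bayes-optimal control for every reward, with no regularity assumption on the tasks. For general episodic tasks with bounded likelihood ratios, we obtain a trust-region guarantee that is polylogarithmic in the number of episodes. Finally, we show that the factor $\log T$ is necessary, and that pooled transition embeddings can need exponentially more memory than a recurrent encoder.

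## 1 Introduction

In the Bayesian formulation of meta RL, a task is drawn from a prior and hidden from the agent. The best policy, called Bayes-optimal, depends on the history through the *belief*, the posterior over tasks. The belief has one coordinate per task, so practical methods learn a compressed substitute. VariBAD does this by variational inference (Zintgraf et al., 2020), and ContraBAR by contrastive prediction (Choshen & Tamar, 2023).

Choshen and Tamar ask when such a representation suffices for Bayes-optimal behavior. Their approximate guarantee starts from a recurrent encoder whose one-step mutual information gap is $g$. Against the best policy within a factor $\beta$ of the data policy, they bound the loss by $g^{1/3}R_{\max}T^2(\sqrt2+4\beta^T)$. They also argue that one should encode histories, as opposed to pooling transition tuples.

This leaves a more basic question. Suppose the belief can be written down approximately in a few bits. Can an agent with about that much memory act Bayes-optimally? An encoder that reads the whole history can decide in hindsight what to keep, while a recurrent encoder must decide at once. One can round the belief after every step, but the task never changes, so nothing forces old rounding errors to fade. The resulting bound is $T$ times the rounding error. Compensating with finer rounding can take exponentially more bits (Theorem 5.2).

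Our main result answers this question when the task acts through $K$ sources of independent draws. Examples are controlled systems with an unknown disturbance law, bandits, and image-based problems with few latent states. If each source has $b$-bit summaries with error $\epsilon$, then $\tilde O(Kb/\epsilon^2)$ bits of recurrent memory suffice to come within

$$O\big(K\epsilon\log(M/\epsilon)\log T\big)$$

of the Bayes-optimal return, relative to the range of the return. The hypothesis concerns only passively collected data, and the conclusion compares with all history-dependent policies.

We then treat general episodic tasks under a trust region. Given bounded likelihood ratios, short summaries under the data policy yield a small recurrent encoder that works throughout the region. Its loss is polylogarithmic in the number of episodes.

Last, we prove two lower bounds. The factors $K$ and $\log T$ cannot be removed, and the main theorem fails exponentially for pooled encoders. The second bound gives a quantitative reason to encode histories.

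These results concern memory. We construct a new encoder from the summaries and the task model, and make no claim about the time or data needed to find it.

## 2 Background and Problem Formulation

All sets are finite, and their sizes enter our bounds only where stated. We write $\|\cdot\|$ for the $\ell_1$ norm. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides logarithms of $M$, $T$ and $1/\epsilon$.

### 2.1 Meta RL with Sources

A task $\theta$ is drawn from a prior $\mu$ on a set $\Theta$ of size $M\ge2$. The agent then acts for $T\ge2$ steps.

A *source* is a family $(P_\theta)_{\theta\in\Theta}$ of distributions on a set $\mathcal X$. The environment has $K$ sources. Taking action $a$ in state $s$ activates source $k(s,a)$, and the agent observes a fresh output $x\sim P_\theta^{k(s,a)}$. The reward and next state are drawn from a task-independent kernel given $(s,a,x)$.

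The return is the total reward plus a terminal payoff, which may depend on the last state and the task. We assume that it lies in an interval of length $V$, for every task and every sequence of outputs. Three examples show the scope of the model.

1. **Unknown disturbances.** Dynamics $s'=f(s,a)+x$ with $x\sim P_\theta$ have $K=1$, however large the state and action spaces are.
2. **Images with few latent states.** Suppose a known decoder maps images to $S$ latent states. Transitions, rewards and image distributions may all depend on the task. An output is a reward together with the next image, and $K=S|\mathcal A|$. Bandits are the case $S=1$.
3. **A library of behaviors.** In arbitrary episodic tasks, running one of $K$ fixed policies for an episode is a source.

### 2.2 Information States and Encoders

A function of the history is an *information state* (Subramanian et al., 2022) if it has two properties. Together with the action, it determines the conditional mean of the next reward (**P1**) and the conditional law of its own next value (**P2**). Dynamic programming on an information state gives an optimal policy.

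A *recurrent encoder with $B$ bits* has a state $c_t$ with at most $2^B$ values. It computes $c_t$ from $t$, $c_{t-1}$ and the latest transition. A *pooled encoder* is the special case that embeds each transition separately and combines the embeddings by a commutative, associative operation, such as a sum or a maximum.

An agent that uses an encoder chooses its action from $(t,s_t,c_t)$. Its *loss* is the Bayes-optimal expected return minus its own.

## 3 Related Work

Exact minimal sufficient statistics of independent observations can be updated recursively (Bahadur, 1954). Kumar & Isola (2026) use the predictive version of this fact to motivate training recurrent networks from non-recurrent encoders. Our main theorem is an approximate version for exchangeable observations. Approximate sufficiency goes back to Le Cam (1964), and Lin & Mei (2025) connect it to contrastive losses. Hayashi & Tan (2018) determine the size of one-shot summaries for regular parametric families. Huggins et al. (2017) and Ohn (2026) construct streaming summaries for particular models.

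In control, the closest results use approximate information states (Subramanian et al., 2022) or covers of the belief space (Hsu et al., 2007; Arumugam & Singh, 2022). They pay for the approximation at every step. Boyen & Koller (1998) avoid this accumulation when the hidden state mixes, which a fixed task does not. Our hypothesis differs from that of Choshen & Tamar (2023): we drop recurrence, and require information about the task or a long future.

Our encoder is a particle filter that repeatedly fits a density to its particles, an idea found in Koller & Fratkina (1998) and Zhou et al. (2010). Static parameters are a well-known difficulty for particle filters (Kantas et al., 2015). Standard remedies reread the past (Chopin, 2002) or assume exact recursive statistics (Storvik, 2002). We also use minimum-distance estimation (Yatracos, 1985), weighted reservoir sampling (Chao, 1982), localization in the style of Le Cam, comparison of experiments (Blackwell, 1953), and Maurey's sampling argument (Pisier, 1981).

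PEARL pools transitions (Rakelly et al., 2019). Beck et al. (2024) compare pooling with recurrence empirically, and Hwang et al. (2026) show that sums of transition embeddings can represent the optimal policy. We show that the number of bits separates the two designs. Feldman et al. (2010) prove related separations for streaming computation. Our lower bounds build on the index problem (Kremer et al., 1999) and the hide-and-seek problem (Shamir, 2014).

## 4 Method

We state the hypothesis, describe the encoder, and give its guarantees. Full proofs are in Appendix A.

### 4.1 Short Summaries

Fix one source. Let $X_1,X_2,\dots$ be independent draws from $P_\theta$, and let $\mu_t$ be the belief given $X_{1:t}$. Throughout, $b\ge1$ and $0<\epsilon\le1/2$.

**Assumption 4.1.** For every $t\le T$ there is a set $\mathcal Z_t$ of at most $2^b$ distributions on $\Theta$ such that

$$\mathbb E\min_{z\in\mathcal Z_t}\|\mu_t-z\|\le\epsilon .$$

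We call $\mathcal Z_t$ a *codebook* and its elements *codewords*. The codebooks at different times need not be related. The assumption follows from the kind of information gap that representation learning aims to reduce.

**Proposition 4.2.** For each $t\le T$, let $\sigma_t$ be a possibly randomized $b$-bit function of $X_{1:t}$.

1. If $I(\theta;X_{1:t})-I(\theta;\sigma_t)\le g$ for all $t$, then Assumption 4.1 holds with $\epsilon=\sqrt{2g}$.
2. Let $Y$ consist of the next $n\ge t\ln(M)/g$ outputs. If $I(Y;X_{1:t})-I(Y;\sigma_t)\le g$ for all $t$, then it holds with $\epsilon=2\sqrt g$.

When $K=1$, the history under any policy is a randomized function of $X_{1:t}$. One history encoder, evaluated under one data policy, is then enough.

### 4.2 The Encoder

Time is divided into $O(\log(M/\epsilon)\log T)$ windows of geometrically growing length. The windows are short enough that the tasks still plausible at the start of a window are hard to distinguish using that window alone.

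The encoder starts each window with a codeword. It draws particles from the codeword and tracks their likelihoods. Ordinary importance sampling can fail here, because a rare output may favor a task that no particle represents. We therefore split each likelihood ratio into a bounded part and an excess. The bounded part reweights the existing particles. The excess creates new particles from a decoded estimate of the current belief.

At the end of the window, the encoder selects a new codeword. The selection accounts both for the rounding error and for the error that the codeword will cause later.

### 4.3 From Summaries to Information States

**Theorem 4.3.** Let Assumption 4.1 hold. There is a deterministic recurrent encoder with

$$B=O\big(b\,\epsilon^{-2}\log(1/\epsilon)\log(MT)\big)$$

bits, and there are distributions $\tilde P_\theta$ on $\mathcal X^T$, with two properties. First, for some nonnegative functions $\psi_t$ and $q_i$,

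$$\tilde P_\theta(x_{1:t})=\psi_t(c_t,\theta)\prod_{i=1}^tq_i(c_{i-1},x_i)\qquad\text{for all }t\le T.\tag{1}$$

Second, for an absolute constant $C$,

$$\sum_\theta\mu(\theta)\,\big\|\tilde P_\theta-P_\theta^{\otimes T}\big\|\le\eta:=C\epsilon\ln(M/\epsilon)\ln T.$$

Equation (1) makes $c_t$ exactly sufficient, for both the task and the future, in a slightly modified source. The error $\eta$ covers the entire sequence of outputs. It is therefore paid once, however the agent interleaves the sources.

**Theorem 4.4.** Let each of the $K$ sources satisfy Assumption 4.1. There is a recurrent encoder with $O(KB)$ bits, depending only on the prior and the sources, such that:

1. The pair $(s_t,c_t)$ satisfies **P1** and **P2** in a surrogate environment. Under every policy, the real and surrogate laws of the task and history are within $K\eta$ in $\ell_1$.
2. Under every policy and at every stopping time, the belief can be decoded from $c_t$ with expected error at most $2K\eta$.
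3. For every choice of rewards, some agent that uses this encoder has loss at most $K\eta V$.

Conversely, an encoder that tracks the belief of a source with $B$ bits supplies codebooks of size $2^B$. Thus the memory needed to maintain a belief is governed by the number of bits needed to write it down.

The difficulty in the proof is that each decoding can multiply the existing error by a constant. Within a window, decoded estimates enter only through the excess likelihood. The excess has small total mass, so this feedback is a contraction. Between windows, backward induction ensures that future error enters with coefficient one.

### 4.4 General Episodic Tasks under a Trust Region

Now let the tasks be arbitrary episodic MDPs. Let $P_\theta$ be the law of an episode $x\in\mathcal X$ under a data policy $\pi_0$ that restarts in each episode. Any other episode policy covered by $\pi_0$ induces a law $w(x)P_\theta(x)$. Here $w$ is the product of the action-probability ratios, which does not depend on the task.

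A *trust region* is a compact set of such functions with $w\le\beta$, for an integer $\beta\ge2$. The interaction has $T$ rounds of $\beta$ episodes. The last episode of each round, the *reference episode*, uses $\pi_0$. For the others, a *strategy* picks any $w$ in the trust region based on the past. The return is any function, with values in $[0,V]$, of the task, the total reward and one final action.

**Theorem 4.5.** Suppose that $P_\theta\le\kappa P_{\theta'}$ for all $\theta,\theta'$, and that Assumption 4.1 holds for $(P_\theta)$ up to length $2T$. There is a recurrent encoder of episodes with

$$\mathrm{poly}\big(b,\beta,\kappa,1/\epsilon,\log(MT|\mathcal X|)\big)$$

bits with the following property. Some strategy that depends only on the time, the encoder state and the reward so far is within

$$O\big(\beta^2\kappa\sqrt\epsilon\,(\log(M/\epsilon)\log T)^{3/2}\big)\,V$$

of the best history-dependent strategy.

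A change of measure on histories would give a factor exponential in the number of episodes. We avoid it by simulating any strategy through rejection sampling from a longer run of $\pi_0$. The strategy's likelihood vector is then a conditional expectation of the likelihood vector of that run. Jensen's inequality transfers the accuracy of the particles to all strategies at once, including those that inspect the particles.

## 5 Lower Bounds

The first bound shows that the dependence on the horizon and on the number of sources is necessary.

**Theorem 5.1.** Let $KL\ge12$ and $N\ge16$. There is a problem with $K$ sources, $M=2KLN$ tasks, horizon $T=4^{L+1}K+1$ and $V=1$ such that:

1. Every source satisfies Assumption 4.1 with $b=\lceil\log_2 3M\rceil$ and $\epsilon=6/(KL)$.
2. Every agent whose recurrent encoder has at most $N/16$ bits has loss at least $1/16$.

Here $K\epsilon\log(T/K)=O(1)$. Taking $\log N\approx\log^2(KL)$ makes the required memory superpolynomial in $b$, $K$, $1/\epsilon$ and $\log(MT)$. Taking $L=1$ shows that a factor of order $T$ is unavoidable when each source is used only a constant number of times.

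The second bound shows that pooling cannot replace recurrence.

**Theorem 5.2.** For every sufficiently large $T$, there is a problem with one source, $M=2T$ tasks and $V=1$ such that:

1. A recurrent encoder with $\mathrm{polylog}(T)$ bits supports loss at most $0.01$.
2. Every pooled encoder with at most $T/25$ bits forces loss at least $0.1$.
3. Assumption 4.1 with $\epsilon\le1/T$ requires $b\ge T/6$.

By the third claim, the bound obtained by rounding at every step cannot establish the first.

## 6 Conclusions

For repeatedly sampled sources, a belief that can be summarized briefly can also be maintained with little memory and used for near Bayes-optimal control. The price in accuracy is logarithmic in the horizon, and this is necessary. Pooled encoders have no comparable guarantee.

We do not know whether the factor $\log(M/\epsilon)$ in the loss, or the factor $\epsilon^{-2}$ in the memory, can be removed. Whether such encoders can be learned efficiently is also open.

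## A Theorem Proofs

### A.1 Preliminaries

Vectors in $\mathbb R^\Theta$ are multiplied coordinatewise. For $x\in\mathcal X^i$, let $P(x)$ be the vector with entries $\prod_lP_\theta(x_l)$. Put $\lambda=\ln(M/\epsilon)$ and $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We take $\mathcal Z_0=\{\mu\}$.

For a vector $\Lambda\ge0$, define

$$D_t(\Lambda)=\min_{z\in\mathcal Z_t}\big\|\Lambda-\|\Lambda\|z\big\|.$$

This function is positively homogeneous and 2-Lipschitz, and $\mathbb ED_t(\mu_t)\le\epsilon$.

For any positively homogeneous $G$, let $\mathsf S_iG(\nu)=\sum_{x\in\mathcal X^i}G(\nu P(x))$. Bayes' rule gives $\mathbb E\,\mathsf S_iG(\mu_t)=\mathbb EG(\mu_{t+i})$. Also, $\sum_x\|(\nu-\nu')P(x)\|=\|\nu-\nu'\|$. Hence, for any random $\nu\ge0$,

$$\mathbb E\,\mathsf S_iG(\nu)\le\mathbb EG(\mu_{t+i})+\mathrm{Lip}(G)\,\mathbb E\|\nu-\mu_t\|.\tag{2}$$

For a set $\mathcal F\subseteq\{\pm1\}^\Theta$, write $|\Gamma|_{\mathcal F}=\max_{f\in\mathcal F}|\langle\Gamma,f\rangle|$. This is at most $\|\Gamma\|$. We set $\mathrm{sign}(0)=1$.

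**Lemma A.1.** If $Y_1,\dots,Y_N$ are independent and symmetric, and $\mathcal G\subset[-1,1]^N$ is finite, then

$$\mathbb E\max_{g\in\mathcal G}\sum_kg_kY_k\le\Big(2\ln|\mathcal G|\sum_k\mathbb EY_k^2\Big)^{1/2}.$$

If $(\omega_k,\theta_k)$ are i.i.d. in $\mathbb R\times\Theta$ and $\Pi=\frac1N\sum_k\omega_k\mathbf 1_{\theta_k}$, then

$$\mathbb E|\Pi-\mathbb E\Pi|_{\mathcal F}\le2\big(2\ln(2|\mathcal F|)\,\mathbb E\omega_1^2/N\big)^{1/2}.$$

*Proof.* For the first bound, condition on the $|Y_k|$, then apply the finite class lemma (Massart, 2000) and Jensen's inequality. For the second, symmetrize and apply the first bound conditionally on the $(\omega_k,\theta_k)$. ∎

**Lemma A.2 (decoding).** Suppose $\|A-A'\|=|A-A'|_{\mathcal F}$ for all $A,A'$ in a set $\mathcal C$. Let $\hat A$ minimize $|\Pi-A|_{\mathcal F}$ over $\mathcal C$. Then, for every $\Lambda$ and every $A\in\mathcal C$,

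$$\|\hat A-\Lambda\|\le3\|A-\Lambda\|+2|\Pi-\Lambda|_{\mathcal F}.$$

*Proof.* We have $\|\hat A-A\|=|\hat A-A|_{\mathcal F}\le2|\Pi-A|_{\mathcal F}\le2|\Pi-\Lambda|_{\mathcal F}+2\|\Lambda-A\|$. Add $\|A-\Lambda\|$. ∎

Let $\mathcal F_t=\{\mathrm{sign}(z-z'):z,z'\in\mathcal Z_t\}$. It has at most $4^b$ elements and contains the all-ones vector. For $\Pi\ge0$, let $\mathrm{dec}_t(\Pi)$ be the minimizer in Lemma A.2 with $\mathcal C=\|\Pi\|\mathcal Z_t$ and $\mathcal F=\mathcal F_t$. If $\Lambda\ge0$, the masses of $\Pi$ and $\Lambda$ differ by at most $|\Pi-\Lambda|_{\mathcal F_t}$. Therefore

$$\|\mathrm{dec}_t(\Pi)-\Lambda\|\le3D_t(\Lambda)+5|\Pi-\Lambda|_{\mathcal F_t},\qquad\|\mathrm{dec}_t(\Pi)\|=\|\Pi\|.\tag{3}$$

At time $t\ge1$, the *ball* around $\theta'$ is $\{\theta:d_H^2(P_\theta,P_{\theta'})\le2\lambda/t\}$. For a distribution $z$, let $\nu_z$ be its restriction, without renormalization, to a ball of largest $z$-mass.

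**Lemma A.3 (localization).** If the distribution $Z$ is a function of $X_{1:t}$, then

$$\mathbb E\|Z-\nu_Z\|\le\epsilon+\mathbb E\|Z-\mu_t\|.$$

*Proof.* Under task $\theta$, the likelihood of $\theta'$ is at least that of $\theta$ with probability at most $(1-d_H^2(P_\theta,P_{\theta'})/2)^t$. This is Markov's inequality for the square root of the likelihood ratio. By a union bound, the ball around a maximum likelihood estimate misses $\theta$ with probability at most $Me^{-\lambda}=\epsilon$. The complement of that ball therefore has expected $\mu_t$-mass at most $\epsilon$, and expected $Z$-mass at most $\epsilon+\mathbb E\|Z-\mu_t\|$. ∎

*Proof of Proposition 4.2.* The first gap equals $I(\theta;X_{1:t}\mid\sigma_t)$, the expected KL divergence from $\mu_t$ to the posterior given $\sigma_t$. Take these posteriors as codewords and apply Pinsker's and Jensen's inequalities.

For the second claim, the chain rule gives

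$$I(\theta;X_{1:t}\mid\sigma_t)\le I(Y;X_{1:t}\mid\sigma_t)+I(\theta;X_{1:t}\mid Y).$$

The first term is at most $g$. By exchangeability, the numbers $I(\theta;X_{s+1}\mid X_{1:s})$ are nonincreasing, and they sum to at most $\ln M$. The second term is the sum of $t$ of them with $s\ge n$, so it is at most $t\ln(M)/n\le g$. Now apply the first claim with gap $2g$. ∎

### A.2 One Window

**Lemma A.4.** Let $t+m\le T$ and $h=1/(100m)$. Let $\nu\ge0$ have mass at most one and be supported on a nonempty set $\Theta_0$, with $d_H^2(P_\theta,P_{\theta'})\le h$ for all $\theta,\theta'\in\Theta_0$. Put $d_i=\mathsf S_iD_{t+i}(\nu)$.

There are a distribution $Q$ on $\mathcal X$ and a deterministic recurrent encoder with $O(b\epsilon^{-2}\log(1/\epsilon)\log(MT))$ bits whose state after reading $x\in\mathcal X^m$ determines a vector $A(x)\ge0$ satisfying

$$\sum_{x\in\mathcal X^m}\big\|\nu P(x)-Q^{\otimes m}(x)A(x)\big\|\le3d_m+\frac1m\sum_{i=0}^{m-1}d_i+8\epsilon .$$

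*Proof.* **Splitting the likelihood ratio.** Let $Q$ be the average of $P_\theta$ over $\Theta_0$. Put $p_\theta=P_\theta/Q\le M$ on $\Theta_0$, and $p_\theta=0$ elsewhere. Outputs with $Q(x)=0$ contribute nothing to the sum.

In this proof, $x_1,\dots,x_m$ are i.i.d. from $Q$, and $\Lambda_i=\nu\,p(x_1)\cdots p(x_i)$. Then $d_i=\mathbb ED_{t+i}(\Lambda_i)$, and the quantity to be bounded is $\mathbb E\|\Lambda_m-A\|$.

Define $u$ by rounding $\bar p=\min(p,2)$ down to a power of $1+h$, and set $u=0$ if $p=0$ or the result is below $h$. Let $v=p-u\ge0$. We have

$$\bar p-u\le2h,\qquad p-\bar p\le2(\sqrt p-1)^2,\qquad(\bar p-1)^2\le6(\sqrt p-1)^2.$$

By convexity, $\mathbb E(\sqrt{p_\theta}-1)^2=d_H^2(P_\theta,Q)\le h$ on $\Theta_0$. Hence, for every $\theta$,

$$\mathbb Eu_\theta\le1,\qquad\mathbb Eu_\theta^2\le1+6h,\qquad\mathbb Ev_\theta\le4h.\tag{4}$$

Write $U_{j,i}=u(x_{j+1})\cdots u(x_i)$. Iterating $\Lambda_i=\Lambda_{i-1}u(x_i)+\Lambda_{i-1}v(x_i)$ gives

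$$\Lambda_i=\nu\,U_{0,i}+\sum_{j=1}^i\Lambda_{j-1}\,v(x_j)\,U_{j,i}.\tag{5}$$

**One layer.** The encoder is a stack of layers that run in parallel. A layer receives estimates $A_i^-\ge0$ of $\Lambda_i$ from the layer below. These depend only on $x_{1:i}$ and the random choices of lower layers. We maintain $\mathbb E\|A_i^-\|\le2$. The first layer receives $A_i^-=0$.

Define

$$\xi_0=\nu,\qquad\xi_j=A_{j-1}^-\,v(x_j),\qquad\Gamma_i=\sum_{j=0}^i\xi_jU_{j,i}.$$

The layer stores a number $W_i$ and $N=\lceil32(2b+1)/\epsilon^2\rceil$ particles. We set $W_0=1$, and let $W_i$ be $W_{i-1}+\|\xi_i\|$ rounded up to a power of $1+h$.

A particle consists of a task and a weight. Initially it is $(\theta,1)$ with probability $\nu(\theta)$, and has weight zero otherwise. At step $i$, each particle independently does the following:

- With probability $W_{i-1}/W_i$, it keeps its task $\theta$ and multiplies its weight by $u_\theta(x_i)$.
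- For each $\theta$, with probability $\xi_i(\theta)/W_i$, it is replaced by $(\theta,1)$.
- With the remaining probability, its weight becomes zero.

Let $\Pi_i$ be $W_i/N$ times the sum of the particles' weighted point masses. The layer outputs $A_i=\mathrm{dec}_{t+i}(\Pi_i)$.

**The error of a layer.** Condition on the data and the lower layers. The particles are then i.i.d. By induction, a particle at time $i$ was created at time $j$ with task $\theta$, and has been kept since, with probability $\xi_j(\theta)/W_i$. In that case its weight is $U_{j,i}(\theta)$.

Thus $\Pi_i$ has conditional mean $\Gamma_i$. The conditional second moment of $W_i$ times a particle's weight is $W_i\Sigma_i$, where $\Sigma_i=\sum_{j\le i}\langle\xi_j,U_{j,i}^2\rangle$.

Now remove the conditioning. The factors $A^-_{j-1}$, $v(x_j)$ and $U_{j,i}$ are independent, so (4) gives $\mathbb E\sum_{j\ge1}\|\xi_j\|\le8mh=0.08$. It follows that

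$$\mathbb EW_i\le1.08(1+h)^m\le2,\qquad\mathbb E\Sigma_i\le1.08(1+6h)^m\le2,\qquad\mathbb E\|A_i\|=\mathbb E\|\Gamma_i\|\le2.$$

The last inequality maintains our invariant. Lemma A.1 and the Cauchy–Schwarz inequality give

$$\mathbb E|\Pi_i-\Gamma_i|_{\mathcal F_{t+i}}\le2\sqrt{2(2b+1)/N}\;\mathbb E\sqrt{W_i\Sigma_i}\le\epsilon .$$

Let $e^-=\frac1m\sum_{j=0}^{m-1}\mathbb E\|A_j^--\Lambda_j\|$ be the average error of the layer below. By (4), (5) and independence,

$$\mathbb E\|\Gamma_i-\Lambda_i\|\le4mh\,e^-=e^-/25.$$

Substituting both bounds into (3) yields

$$\mathbb E\|A_i-\Lambda_i\|\le3d_i+5\epsilon+e^-/5.\tag{6}$$

**Stacking.** Write $\bar d=\frac1m\sum_{i<m}d_i$. The input to the first layer has average error at most one. Averaging (6) over $i<m$ shows that layer $l$ has average error at most $\frac54(3\bar d+5\epsilon)+5^{-l}$.

Use $n=\lceil\log_5(1/\epsilon)\rceil$ layers, and let $A$ be the last output of the top layer. By (6),

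$$\mathbb E\|A-\Lambda_m\|\le3d_m+5\epsilon+\tfrac14(3\bar d+5\epsilon)+5^{-n}\le3d_m+\bar d+8\epsilon.$$

Implement the random choices with independent seeds, one for each layer, particle and step. Fix seeds for which the error is at most its mean. The updates are then deterministic functions of the time, the previous state and the new output.

**Memory.** A particle's weight is zero or a power of $1+h$ whose exponent is $O(m^3)$ in absolute value. A particle therefore takes $O(\log(MT))$ bits.

Since $v\le M$ and $\|A_i\|\le2^mW_m$, induction over layers gives $1\le W_i\le(4mM2^m)^l$ in layer $l$. The exponent of $W_i$ therefore takes $O(\log(nMT))$ bits. The total is $O(nN\log(MT))$. ∎

### A.3 Proof of Theorem 4.3

**Windows.** Let $\alpha=1/(800\lambda)$ and $t_0=0$, and put

$$t_{j+1}=\min\big(T,\;t_j+\max(1,\lfloor\alpha t_j\rfloor)\big).$$

Then $t_J=T$ for some $J=O(\lambda\ln T)$.

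Consider a window that starts at $t=t_j$ and has length $m$. For each $z\in\mathcal Z_t$ we define an estimate $\hat\Lambda_z(x)=Q_z^{\otimes m}(x)A_z(x)$ of $zP(x)$.

If $m=1$, take $Q_z$ uniform and choose $A_z$ so that the estimate is exact. This needs no storage, because the estimate is used in the step in which it is computed.

If $m\ge2$, then $m\le\alpha t$. Any two tasks in one ball satisfy $d_H^2\le8\lambda/t\le1/(100m)$. We obtain $Q_z$ and $A_z$ by applying Lemma A.4 to $\nu_z$.

Let $\mathrm{err}(z)=\sum_x\|zP(x)-\hat\Lambda_z(x)\|$, and let $Z$ be the codeword nearest to $\mu_t$. For $m\ge2$, Lemma A.3 gives $\mathbb E\|Z-\nu_Z\|\le2\epsilon$, and hence $\mathbb E\|\mu_t-\nu_Z\|\le3\epsilon$. By (2), each $d_i$ has mean at most $7\epsilon$. Therefore, for every window,

$$\mathbb E\,\mathrm{err}(Z)\le2\epsilon+21\epsilon+7\epsilon+8\epsilon=38\epsilon.\tag{7}$$

**Backward induction.** For each $j$ and $z\in\mathcal Z_{t_j}$, we construct a nonnegative vector function $F_{j,z}$ on $\mathcal X^{T-t_j}$ whose error

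$$\mathcal E_j(z)=\sum_y\|zP(y)-F_{j,z}(y)\|$$

is at most one. Start with $F_{J,z}=z$, so that $\mathcal E_J=0$. Given $\mathcal E_j$, define

$$G_j(\Lambda)=\min_{z\in\mathcal Z_{t_j}}\Big\{\big\|\Lambda-\|\Lambda\|z\big\|+\|\Lambda\|\,\mathcal E_j(z)\Big\}.$$

This function is positively homogeneous and 3-Lipschitz.

Suppose stage $j+1$ has been constructed. Let $x$ denote the outputs in window $j$, and $y$ the later outputs. Let $z'$ attain the minimum in $G_{j+1}(A_z(x))$, and set

$$F_{j,z}(x,y)=\|\hat\Lambda_z(x)\|\,F_{j+1,z'}(y).$$

For fixed $x$, write $\hat\Lambda=\hat\Lambda_z(x)$. Then

$$\begin{aligned}\sum_y\|zP(x)P(y)-F_{j,z}(x,y)\|&\le\big\|zP(x)-\|\hat\Lambda\|z'\big\|+\|\hat\Lambda\|\,\mathcal E_{j+1}(z')\\&\le\|zP(x)-\hat\Lambda\|+G_{j+1}(\hat\Lambda)\\&\le4\|zP(x)-\hat\Lambda\|+G_{j+1}(zP(x)).\end{aligned}$$

If the total error of $F_{j,z}$ exceeds one, replace it by the zero function, whose error is exactly one. In either case,

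$$\mathcal E_j(z)\le4\,\mathrm{err}(z)+\mathsf S_mG_{j+1}(z).$$

Using the nearest codeword $Z$ as a candidate in the minimum, (2) and (7) give

$$\mathbb EG_j(\mu_{t_j})\le\epsilon+\mathbb E\,\mathcal E_j(Z)\le\epsilon+152\epsilon+3\epsilon+\mathbb EG_{j+1}(\mu_{t_{j+1}}).$$

Since $G_J=D_T$ and $G_0(\mu)=\mathcal E_0(\mu)$, the function $F=F_{0,\mu}$ satisfies

$$\sum_{x\in\mathcal X^T}\|\mu P(x)-F(x)\|\le(156J+1)\epsilon.\tag{8}$$

**The encoder and the factorization.** Within a window, the encoder stores $z$ and the state from Lemma A.4. In the last step of the window it replaces both by $z'$. By construction,

$$F(x)=c_T\prod_{i=1}^Tq_i(c_{i-1},x_i),\qquad c_T\in\mathcal Z_T.$$

Here $q_i=Q_z(x_i)$, except in the last step of a window. There it is multiplied by $\|A_z(x)\|$, or by zero if $F_{j,z}$ was replaced.

Define $\tilde P_\theta$ by normalizing coordinate $\theta$ of $F$. If that coordinate vanishes identically, normalize $\prod_iq_i$ instead. Coordinate by coordinate, this at most doubles the error in (8). If $\prod_iq_i$ also vanishes identically, the doubled bound is at least two, and we may take every $\tilde P_\theta$ uniform.

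This proves the error bound, and it proves (1) for $t=T$. Summing over the last output gives (1) for smaller $t$, with

$$\psi_{t-1}(c_{t-1},\theta)=\sum_{x_t}q_t(c_{t-1},x_t)\,\psi_t(c_t,\theta).\qquad∎$$

### A.4 Proof of Theorem 4.4

Run one encoder from Theorem 4.3 for each source $k$, and store its state $c^k$ together with the number $n_k$ of activations.

The real environment can be generated by drawing $\theta$ and then a tape of $T$ outputs for each source. Each activation reads the next entry of the corresponding tape. Define the surrogate in the same way, with the tapes drawn independently from the laws $\tilde P_\theta^k$.

The two laws of the task and tapes are within $K\eta$. Under any policy, the history is the same randomized function of the tapes in both environments. The laws of the task and history are therefore within $K\eta$ as well.

By (1), the surrogate belief is proportional to $\mu(\theta)\prod_k\psi^k_{n_k}(c^k,\theta)$. Also by (1), the law of the next output of source $k$, given the task and the history, depends only on $(\theta,n_k,c^k)$. Hence $(s_t,c_t)$ satisfies **P1** and **P2** in the surrogate, and it determines the surrogate belief $Z(c_t)$. This proves the first claim.

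Let $\mathbb P$ and $\tilde{\mathbb P}$ be the two laws of the task and a stopped history $\mathsf h$. Since $\tilde{\mathbb P}(\cdot,\mathsf h)=\tilde{\mathbb P}(\mathsf h)Z$,

$$\sum_{\mathsf h}\|\mathbb P(\cdot,\mathsf h)-\mathbb P(\mathsf h)Z\|\le\|\mathbb P-\tilde{\mathbb P}\|+\sum_{\mathsf h}|\tilde{\mathbb P}(\mathsf h)-\mathbb P(\mathsf h)|\le2K\eta.$$

This proves the second claim.

In the surrogate, $(s_T,c_T)$ also determines the expected terminal payoff. Backward induction therefore gives a policy on $(t,s_t,c_t)$ that is optimal there among all policies. The expected return of any policy differs between the two environments by at most $K\eta V/2$. Applying this to the surrogate-optimal and Bayes-optimal policies proves the third claim. ∎

### A.5 Proof of Theorem 4.5

We may assume $\epsilon\le\eta\le1$. Put $\delta=\sqrt\eta$, and restrict $\mathcal X$ to the common support of the $P_\theta$. It suffices to consider strategies that choose $w$ deterministically from the past.

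Run the encoder of Theorem 4.3 on the reference episodes. Let $\mu_t$ be the belief given the first $t$ of them, and let $Z_t$ be the decoded belief. Then $\mathbb E\|Z_t-\mu_t\|\le2\eta$, whatever the strategy.

Let $\tau=16\beta^2\kappa\lambda$, and store the first $\lceil\tau\rceil$ rounds verbatim. After that, a window that starts after round $t$ lasts $m=\min(\lfloor t/\tau\rfloor,T-t)$ rounds. There are $J=O(\tau\ln T)$ windows. We may assume $15J\delta\le1$, since otherwise the claimed loss bound is trivial.

**Step 1: a set of well-approximated tasks.** Fix a window. Let $\nu=\nu_{Z_t}$, and let $Q$ be the episode law of the center of its ball. For a sequence $y$ of episodes, let $L(y)$ be the vector of likelihood ratios against $Q$.

Put $\ell=2\beta^2m$, so that $\ell\le t/(8\kappa\lambda)$. On the ball, $\chi^2(P_\theta\|Q)\le4\kappa\,d_H^2(P_\theta,Q)\le8\kappa\lambda/t$. Hence, for $y\sim Q^{\otimes\ell}$,

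$$\mathbb EL_\theta(y)^2\le e.\tag{9}$$

Let $z(y)$ attain the minimum in $D_{t+\ell}(\nu L(y))$. On the support of $\nu$, define $\hat L(y)=\|\nu L(y)\|\,z(y)/\nu$. Let

$$S=\{\theta:\nu(\theta)>0,\ \mathbb E_y|L_\theta(y)-\hat L_\theta(y)|\le\delta\}.$$

Markov's inequality gives $\nu(S^c)\le\mathsf S_\ell D_{t+\ell}(\nu)/\delta$. Lemma A.3 gives $\mathbb E\|\mu_t-\nu\|\le5\eta$, and then (2) gives $\mathbb E\,\mathsf S_\ell D_{t+\ell}(\nu)\le11\eta$. Therefore

$$\Pr(\theta\notin S)=\mathbb E\mu_t(S^c)\le5\eta+11\eta/\delta\le16\delta.\tag{10}$$

On $S$, each $\hat L(y)$ is a nonnegative multiple of one of at most $2^b$ vectors $z/\nu$. Let $\mathcal C$ be the set of nonnegative combinations of at most $n=\lceil2e/\delta^2\rceil$ of these vectors, extended by zero outside $S$. Let $\mathcal F$ be the set of sign vectors of differences of elements of $\mathcal C$. By Sauer's lemma, $|\mathcal F|\le2^{2nb}(M+1)^{2n}$.

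**Step 2: simulating a strategy.** Fix the past and a strategy. Read episodes $y_1,\dots,y_\ell$ of $\pi_0$ in order. Accept each with probability $w(y_i)/\beta$, where $w$ is the strategy's choice given the episodes accepted so far. For a reference episode, $w=1$. Stop after $\beta m$ acceptances.

Under every task, each trial is accepted with probability exactly $1/\beta$. By Markov's inequality, the simulation finishes with some probability $s\ge1/2$ that does not depend on the task. It finishes with output $x$ with probability $s\,w^\pi(x)P_\theta(x)$, where $w^\pi(x)$ is the product of the chosen weights.

Run the simulation under $Q$ and condition on finishing. This gives a pair $(x,y)$ in which $x$ has the law of the strategy under $Q$, and

$$\mathbb E[L(y)\mid x]=L(x),\qquad\mathrm{law}(y)\le2\,Q^{\otimes\ell}.\tag{11}$$

**Step 3: one sketch for all strategies.** Let $\rho$ be any distribution on $S$. Draw $n$ conditionally independent copies of $y$ given $x$, and average their vectors $\hat L$. The average belongs to $\mathcal C$. By (9), (11) and the definition of $S$,

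$$\mathbb E\min_{A\in\mathcal C}\|\rho L(x)-\rho A\|\le\sqrt{2e/n}+2\delta\le3\delta.$$

By Lemma A.1 and (9), there are $N=O(\delta^{-2}\ln(2|\mathcal F|))$ tasks whose empirical distribution $\hat\rho$ satisfies

$$\mathbb E_{y\sim Q^{\otimes\ell}}|(\hat\rho-\rho)L(y)|_{\mathcal F}\le\delta.$$

Fix these tasks. Their choice does not involve the strategy. By (11) and Jensen's inequality, every strategy satisfies $\mathbb E|(\hat\rho-\rho)L(x)|_{\mathcal F}\le2\delta$.

The encoder sums the log-likelihood ratios of the $N$ tasks over the window, rounding each term down to a multiple of $\delta/(\beta m)$. Since $\mathbb EL_\theta(x)=1$, rounding adds at most $\delta$ to the expected error.

Now apply Lemma A.2 to the set $\rho\,\mathcal C$. A minimizer exists because this set is a finite union of polyhedral cones. We obtain $A(x)\in\mathcal C$, determined by the stored sums, such that every strategy satisfies

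$$\mathbb E\|\rho A(x)-\rho L(x)\|\le3\cdot3\delta+2\cdot3\delta=15\delta.\tag{12}$$

**Step 4: joining the windows.** Let $F_0$ be $\mu$ times the likelihood vector of the rounds stored verbatim. Given $F_j$, use $\rho\propto F_j\mathbf 1_S$ in the next window, and put

$$F_{j+1}=F_j\mathbf 1_S\,A(x)\,Q^{\otimes\beta m}(x).$$

If $F_j\mathbf 1_S=0$, put $F_{j+1}=0$.

The encoder retains the verbatim rounds, the sums from all windows, and the state of the reference encoder at the start of each window. These determine $F_j$ up to the scalar product of the $Q$ factors, and hence determine the next $\rho$. Since $N=O((b+\log M)/\epsilon^2)$, the memory is polynomial as claimed.

For a strategy $\pi$, write $\|F\|_\pi=\sum_xw^\pi(x)\|F(x)\|$, summing over histories. Let $P_j^\circ$ be $\mu P(x)$ multiplied by the indicators of the sets $S$ used so far. By (12),

$$\|F_{j+1}-P_{j+1}^\circ\|_\pi\le\|F_j-P_j^\circ\|_\pi+15\delta\big(1+\|F_j-P_j^\circ\|_\pi\big).$$

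So $\|F_J-P_J^\circ\|_\pi\le(1+15\delta)^J-1\le30J\delta$. Together with (10), this gives $\|F_J-\mu P\|_\pi\le46J\delta$ for every $\pi$.

Replace $\mu P$ by $F_J$ in the expected return. This changes the value of every strategy by at most $46J\delta V$. Moreover, $F_J$ is a vector determined by the final encoder state, times one nonnegative factor per episode. Each factor depends only on that episode and the preceding encoder state.

Backward induction therefore maximizes the modified value with a strategy that depends only on the time, the encoder state and the reward so far. Its loss is at most $92J\delta V$, which is the claimed bound. ∎

### A.6 Proof of Theorem 5.1

The task $(k,j,i,\sigma)$ is uniform on $[K]\times[L]\times[N]\times\{\pm1\}$. Sources other than $k$ output a blank. Source $k$ always outputs $j$, together with one of the following:

- with probability $4^{-j}$, a *table* $Y$, uniform on $\{\pm1\}^N$ subject to $Y_i=\sigma$;
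- with probability $4^{-j}$, the *pointer* $i$;
- otherwise, nothing.

**Summaries.** Consider $t$ outputs of one source. Unless a table has appeared without any pointer, the belief is uniform on one of at most $2+L+3LN\le3M$ sets. For $t\ge1$, the exceptional event has probability at most

$$\frac1{KL}\sum_{j=1}^L\min\big(t4^{-j},\,e^{-t4^{-j}}\big)\le\frac1{KL}\sum_j\min\big(t4^{-j},\,4^j/t\big)\le\frac8{3KL}.$$

Since distances are at most two, this proves the first claim.

**Control.** The sources are activated in cyclic order, regardless of the actions. The state records the position in the cycle and the types of the first two outputs that carry a table or a pointer. If these are a table and then a pointer, the next action is recorded as a guess of $\sigma$. The terminal payoff is one for a correct guess and zero otherwise.

Source $k$ is activated $4^{L+1}$ times before the last step, and two such outputs take at most $4^L$ activations on average. By Markov's inequality, a guess is requested with probability at least $\frac34\cdot\frac14=\frac3{16}$. The Bayes-optimal agent then answers $Y_i$ and is always correct.

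Condition on a request, on $k$ and $j$, on the times of the two outputs, and on the agent's randomness. Then $Y$ and $i$ are independent and uniform. The memory just before the pointer is a $B$-bit function of $Y$. Each memory value specifies a vector of guesses, one for each pointer.

By Lemma A.1, the success probability is at most $\frac12+\frac12\sqrt{2B\ln2/N}$. This is at most $2/3$ for $B\le N/16$. The loss is therefore at least $\frac3{16}\cdot\frac13=\frac1{16}$. ∎

### A.7 Proof of Theorem 5.2

Let $\gamma=T^{-1/2}$, and let the task $(i,\sigma)$ be uniform on $[T]\times\{\pm1\}$. With probability $\gamma$, the source outputs the pointer $i$. Otherwise it outputs a table $Y$ of $T$ independent signs, which are unbiased except that $\mathbb EY_i=\gamma\sigma$.

For $T-1$ steps there is only one state and one action. The last action is a guess of $\sigma$, with payoff one if it is correct.

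**Claim 1.** Once a pointer has appeared, the belief is determined by $i$ and the sum of the $i$-th table entries. This takes $O(\log T)$ bits.

If no pointer has appeared in $t$ steps, use the prior as the codeword. On that event, the $\chi^2$ divergence of the tables from uniform tables is $(1+\gamma^2)^t-1\le2t\gamma^2$ under every task. The contribution to the expected error is therefore at most

$$e^{-\gamma t}\cdot2\sqrt{2t\gamma^2}\le2T^{-1/4}.$$

For large $T$, Assumption 4.1 thus holds with $b=O(\log T)$ and $\epsilon=\ln^{-3}T$. Theorem 4.4 gives polylogarithmic memory and loss $O(1/\log T)$.

**Claim 2.** Guessing the sign of the sum of the $i$-th entries succeeds with probability tending to $\Pr(\mathcal N(0,1)\le1)>0.84$, by the central limit theorem. So the Bayes-optimal value is at least $0.8$ for large $T$.

For a pooled encoder, condition on the pointer times, which are independent of the task. The final state is a function of $i$ and of the pooled embedding $W$ of the tables, which takes at most $2^B$ values. Let $g_i(W)\in[-1,1]$ be the mean of the guess. Put

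$$f_i=\tfrac12\Big(\prod_Y(1+\gamma Y_i)-\prod_Y(1-\gamma Y_i)\Big),$$

where the products run over the observed tables. Under uniform tables, the $f_i$ are independent and symmetric, with $\mathbb Ef_i^2\le(1+\gamma^2)^T\le e$. Taking expectations under uniform tables and applying Lemma A.1, the success probability is

$$\frac12+\frac1{2T}\,\mathbb E\sum_ig_i(W)f_i\le\frac12+\sqrt{\frac{eB\ln2}{2T}}\le\frac12+\sqrt{B/T}.$$

For $B\le T/25$, this is at most $0.7$.

**Claim 3.** If the first output is a table $Y$, the belief is $(1+\gamma\sigma Y_i)/(2T)$. For a codeword $z$, let $g_i$ be $T(z(i,1)-z(i,-1))/\gamma$ clipped to $[-1,1]$. Then

$$\|\mu_1-z\|\ge\frac\gamma T\sum_i(1-g_iY_i).$$

The table is marginally uniform. By Lemma A.1, every codebook with $b\le T/6$ therefore has expected error at least $(1-\gamma)\gamma/2$. This exceeds $1/T$ for large $T$. ∎
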